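\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Common Random Numbers in a Markovian Framework:\\
Uniform Laws of Large Numbers and\\ Unavoidable Exceptional Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of Markov kernels, indexed by a parameter in a $k$-dimensional cube, can be
generated in many ways by a recursion in which all parameter values share the same
i.i.d.\ noise. We ask whether the recursion can be chosen so that the law of large
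numbers holds uniformly in the parameter. We assume the uniform drift, minorization and
Lipschitz conditions under which Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi
established Lipschitz continuity for the Poisson equation. For $k=1$ the answer is yes.
For every $k\ge2$ it is no: we construct a family on a countable state space such that,
\emph{whichever} recursion generates it, almost surely there is a dense set of parameters
whose trajectories escape to infinity. This happens although the law of the return times
to a distinguished state has exponential tails and does not depend on the parameter. We
also find the exact smoothness that restores a positive answer, when smoothness is
required in both the weighted and the ordinary total variation norm. Order $k$ is
sufficient, while our example is smooth of every order below $k$.
\end{abstract}

\section{Introduction}

Stochastic approximation in a Markovian framework, as developed in \cite{BMP}, deals with
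a family of Markov chains $(X_n(\theta))$ and with the stationary means $h_\theta$ of
functions $f_\theta$ of their states. Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and
R\'asonyi \cite{CCGGR} gave three simple conditions on the transition kernels $P_\theta$
under which $h_\theta$, and the solution of the associated Poisson equation, inherit
Lipschitz continuity from $f_\theta$. These are uniform versions of the drift and
minorization conditions of Hairer and Mattingly \cite{HM}, together with the Lipschitz
continuity of $P_\theta$ in a weighted total variation norm.

The chains are first introduced in \cite{CCGGR} through a recursion
\begin{equation}\label{eq:rec}
X_{n+1}(\theta)=F(\theta;X_n(\theta),W_{n+1}),
\end{equation}
with one i.i.d.\ sequence $(W_n)$ for all $\theta$. The conditions, however, concern the
kernels only. The kernels do not determine $F$, and it is $F$ that governs the joint
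behavior of the chains. This matters in off-line estimation and in sample-path
optimization \cite{Rob}, where the noise is drawn once and the parameter is then tuned on
the resulting trajectories. The usual basis of such methods is the uniform law of large
numbers
\begin{equation}\label{eq:ulln}
\lim_{N\to\infty}\ \sup_{\theta\in\Theta}\,
\Big|\frac1N\sum_{n=1}^N f_\theta(X_n(\theta))-h_\theta\Big|=0\qquad\text{a.s.}
\end{equation}

The most obvious $F$ may violate \eqref{eq:ulln}. Let $X_n(\theta)=\theta+W_n$ with
$\theta\in[0,1)$ and standard Gaussian noise, and let $A\subset\mathbb R$ be open, dense
and of small Lebesgue measure. By Baire's theorem there is a $\theta$ with
$X_n(\theta)\in A$ for all $n$, so \eqref{eq:ulln} fails for $f=\one_A$. The designer of a
simulation is free to change $F$, which suggests the following question.

\begin{quote}
\emph{Can every family of kernels satisfying the three conditions of \cite{CCGGR} be
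generated by some recursion \eqref{eq:rec} for which \eqref{eq:ulln} holds?}
\end{quote}

The \emph{contribution} of this paper is the answer for $\Theta=[0,1)^k$. For $k=1$ a
suitable $F$ always exists, and the same $F$ serves all functions $f_\theta$ admitted in
\cite{CCGGR} (Theorem~\ref{thm:pos}). For $k\ge2$ there is a family for which every $F$
produces, almost surely, a dense set of parameters with transient trajectories. Thus
\eqref{eq:ulln} fails for the indicator of one fixed state, however $F$ is chosen
(Theorem~\ref{thm:neg}). The two theorems also locate the critical smoothness of
$\theta\mapsto P_\theta$, measured in both the weighted and the ordinary total variation
norm: order $k$ suffices, and no smaller order does.

Earlier uniform laws for parametrized dynamics start from a \emph{given} recursion and
impose conditions on it. Examples are pathwise Lipschitz dependence on the parameter
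\cite{DS}, mixing combined with H\"older continuity of the trajectories in moment norms
\cite{Ger}, and monotonicity \cite{San}. The contraction method of \cite{HM} has been
developed further in \cite{CM,DG}, and the optimality of common random numbers as a
coupling of two chains is studied in \cite{SR}. These works compare two laws or two
trajectories at a time. We know of no earlier result that decides, from conditions on the
kernels, whether a recursion satisfying \eqref{eq:ulln} exists.

The closest antecedent of Theorem~\ref{thm:neg} is the work of Kendall \cite{Ken}. He
showed that a geometric drift condition yields a recurrent dominating process on the scale
of the Lyapunov function after subsampling, and that subsampling cannot in general be
omitted. That obstruction comes from comparing many states of one chain. Here all
trajectories may start from the same state, and the main task is to force them apart
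although neighboring parameters have almost identical kernels. Exceptional parameters are
also familiar from dynamical random walks \cite{BHPS,Hof}, where the coupling is
prescribed. In our example they occur under every coupling that does not look ahead in
time. Other borrowed devices are credited where they are used.

Section~\ref{sec:set} fixes the setting. Sections~\ref{sec:range} and \ref{sec:ulln}
establish the positive result. Section~\ref{sec:ex} describes the example, and
Section~\ref{sec:exc} proves that it has exceptional parameters. Section~\ref{sec:design}
draws the consequences for design by simulation, and a short discussion follows. The
theorems are proved in the main text and the lemmas in the Appendix.

\section{Kernels, Realizations and Causal Couplings}\label{sec:set}

Let $\X$ be a standard Borel space, let $\Theta=[0,1)^k$, and let $P_\theta(x,A)$ be
transition kernels on $\X$, measurable in $(\theta,x)$. We write
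$\mu(\varphi)=\int\varphi\,\mathrm d\mu$ and
$P_\theta^*\varphi(x)=\int\varphi(y)P_\theta(x,\mathrm dy)$. Lebesgue measure is denoted by
$|G|$ and cardinality by $\#S$. Probability spaces are taken to be complete, so that
suprema over $\theta$ of jointly measurable functions are random variables. The next four
assumptions are Assumptions 1--4 of \cite{CCGGR}, stated for our parameter set.

\begin{assumption}[Drift]\label{a1}
There are a measurable $V:\X\to[0,\infty)$, $\gamma\in(0,1)$ and $K\ge0$ such that
$P_\theta^*V\le\gamma V+K$ for every $\theta$.
\end{assumption}

\begin{assumption}[Minorization]\label{a2}
For some $R>2K/(1-\gamma)$, some $\bar\alpha\in(0,1)$ and some probability measure
$\bar\mu$, we have $P_\theta(x,\cdot)\ge\bar\alpha\bar\mu$ for every $\theta$ and every
$x\in\mathcal C:=\{V\le R\}$.
\end{assumption}

Fix $\beta>0$ with $\beta K\le\bar\alpha/4$ and put $w=1+\beta V$. For a signed measure
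$\eta$ and a function $v\ge1$ let $\|\eta\|_v=|\eta|(v)$. In particular, $\|\eta\|_1$ is
the ordinary total variation norm. The choice of $\beta$ affects only the constants in the
conditions below.

\begin{assumption}[Lipschitz kernels]\label{a3}
There is an $L$ such that
$\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_w\le L|\theta-\theta'|\,w(x)$ for all
$\theta,\theta',x$.
\end{assumption}

\begin{assumption}[Lipschitz functions]\label{a4}
The measurable functions $f_\theta:\X\to\mathbb R$ satisfy $|f_\theta|\le L_fw$ and
$|f_\theta-f_{\theta'}|\le L_f|\theta-\theta'|\,w$ for some $L_f$ and all
$\theta,\theta'$.
\end{assumption}

\begin{definition}\label{def:smooth}
Let $\sigma\ge1$ and $r=\lceil\sigma\rceil-1$. The family $(P_\theta)$ is \emph{smooth of
order $\sigma$} if there is an $L$ such that the following holds for all $x$, both for
$v=w$ and for $v=1$. In the norm $\|\cdot\|_v$, the map $\theta\mapsto P_\theta(x,\cdot)$
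is $r$ times continuously differentiable, its partial derivatives of orders $1,\dots,r$
are bounded by $Lv(x)$, and those of order $r$ are H\"older continuous with exponent
$\sigma-r$ and constant $Lv(x)$.
\end{definition}

Smoothness of order $\sigma$ implies smoothness of all smaller orders, and hence
Assumption~\ref{a3}.

\begin{definition}
A \emph{realization} of $(P_\theta)$ consists of a random element $W$ and a measurable map
$F$ such that $F(\theta;x,W)$ has law $P_\theta(x,\cdot)$ for all $\theta$ and $x$. Given
independent copies $W_n$ of $W$, the solution of \eqref{eq:rec} with $X_0(\theta)=x$ is
denoted by $X_n^x(\theta)$.
\end{definition}

Our negative result applies to a wider class of constructions.

\begin{definition}
A \emph{causal coupling} of $(P_\theta)$ consists of a filtration $(\F_n)$ and
$\mathcal B(\Theta)\otimes\F_n$-measurable maps
$(\theta,\omega)\mapsto X_n(\theta)\in\X$ such that, for all $\theta$, $n$ and $A$,
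\begin{equation}\label{eq:causal}
\PP\big(X_{n+1}(\theta)\in A\mid\F_n\big)=P_\theta(X_n(\theta),A)\qquad\text{a.s.}
\end{equation}
\end{definition}

Every realization gives a causal coupling. In a general causal coupling the updating rule
may also depend on time and on the past of all the trajectories.

We shall use the following standard ergodic theorem, see
\cite[Theorems 11.3.4, 14.3.7 and 17.0.1]{MT}.

\begin{proposition}\label{prop:mt}
Let $P$ be a kernel on a standard Borel space. Suppose that $P^*U\le\rho U+b\one_D$, where
$\rho<1$, $b<\infty$, and $U\ge1$ is finite, measurable and bounded on the set $D$.
Suppose also that the measures $P(x,\cdot)$, $x\in D$, dominate a common non-zero measure.
Then $P$ has a unique invariant probability $\Pi$, and $\Pi(U)<\infty$. From every initial
state, the time averages of any measurable $\varphi$ with $\sup|\varphi|/U<\infty$
converge a.s.\ to $\Pi(\varphi)$.
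\end{proposition}

Under Assumptions~\ref{a1} and \ref{a2} this applies to each $P_\theta$, with $U=w$ and
$D=\mathcal C$. We denote the invariant probability by $\mu_\theta^*$ and put
$h_\theta=\mu_\theta^*(f_\theta)$.

\section{Realizations with Finite Range}\label{sec:range}

We look for an $F$ that takes few distinct values as $\theta$ varies. For a non-empty
countable set $S\subset\X$ define
\[
w(S)=\sum_{y\in S}w(y),\qquad \Psi(S)=w(S)\,\one_{\{\#S\ge2\}}.
\]

Our starting point is the method of correlated sampling, see \cite{KT,AS}. Let $m$ be a
probability measure on $\X$, and let $(y_i,u_i,t_i)$ be the points of a Poisson process on
$\X\times\mathbb R_+\times\mathbb R_+$ with intensity
$m(\mathrm dy)\,\mathrm du\,\mathrm dt$. A point lies \emph{under} a function $g$ if
$u_i<g(y_i)$. For a probability density $g$ with respect to $m$, let $Z(g)$ be the
coordinate $y_i$ of the point under $g$ with the smallest $t_i$. Then $Z(g)$ has density
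$g$.

\begin{lemma}\label{lem:poisson}
For any two densities, $\PP(Z(g)\ne Z(g'))\le m(|g-g'|)$. If $\mathcal G$ is a countable
set of densities with pointwise infimum $\underline g$ and supremum $\overline g$, and
$m(\underline g)\ge1/2$, then
\[
\E\,\Psi\big(\{Z(g):g\in\mathcal G\}\big)\le
2\,m\big((\overline g-\underline g)w\big)
+4\,m(\overline g-\underline g)\,m(\underline g\,w).
\]
\end{lemma}

The last term involves the unweighted oscillation of the densities, for which
Assumption~\ref{a3} gives no bound uniform in $x$. For two densities this term can be
removed by first sampling the order of magnitude of $w$, in the spirit of the hierarchical
rounding of \cite{KT}. Let $\Lambda_j=\{2^j\le w<2^{j+1}\}$, let $U$ be uniform on $(0,1)$
and independent of the Poisson process, and set
\[
J(g)=\max\big\{j\ge0:\ U<m(g\one_{\{w\ge2^j\}})\big\},\qquad
Z_w(g)=Z\big(g\one_{\Lambda_{J(g)}}/m(g\one_{\Lambda_{J(g)}})\big).
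\]

\begin{lemma}\label{lem:weighted}
The variable $Z_w(g)$ has density $g$, and
$\E\,\Psi(\{Z_w(g),Z_w(g')\})\le16\,m(|g-g'|w)$.
\end{lemma}

Dyadic cubes $Q\subset\Theta$ are taken half-open, and $\ell(Q)$ is the side of $Q$. We
write $F(Q;S,W)=\{F(\theta;y,W):\theta\in Q,\ y\in S\}$, and similarly when $Q$ or $S$ is
replaced by a point.

\begin{lemma}\label{lem:F}
Let Assumptions~\ref{a1} and \ref{a2} hold. Suppose either that $k=1$ and
Assumption~\ref{a3} holds, or that $(P_\theta)$ is smooth of order $k$. Then there are a
realization $F$ and constants $C_1,\ell_0>0$ with the following properties.
\begin{enumerate}
\item[\rm(F1)] For every dyadic cube $Q$, the set $F(Q;x,W)$ is finite and depends
measurably on $(x,W)$.
\item[\rm(F2)] If $\ell(Q)\le\ell_0$, then $\E\,\Psi(F(Q;x,W))\le C_1\ell(Q)\,w(x)$ for
all $x$.
\item[\rm(F3)] On an event of probability $\bar\alpha$, the value $F(\theta;x,W)$ is the
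same for all $\theta\in\Theta$ and $x\in\mathcal C$.
\end{enumerate}
\end{lemma}

For $k=1$ the proof sums the bound of Lemma~\ref{lem:weighted} along the interval. In
general it controls $\overline g-\underline g$ by mixed differences of order at most $k$,
which is where the dimension enters. Property (F3) comes from the usual splitting of the
kernel, used as in \cite{MG}.

A realization as above lets trajectories branch, at a low rate. Branching is offset by the
following many-point version of the contraction estimate of \cite{HM}. Let $\mathcal D$ be
the class of singletons $\{y\}$ with $y\in\mathcal C$.

\begin{lemma}\label{lem:contr}
Under Assumptions~\ref{a1} and \ref{a2} there is an $\alpha\in(0,1)$ such that any
realization with property {\rm(F3)} satisfies $\E\,w(F(\theta;S,W))\le\alpha\,w(S)$ for
all $\theta$ and all non-empty finite $S\notin\mathcal D$.
\end{lemma}

\section{A Uniform Law of Large Numbers}\label{sec:ulln}

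\begin{theorem}\label{thm:pos}
Let Assumptions~\ref{a1} and \ref{a2} hold. Suppose either that $k=1$ and
Assumption~\ref{a3} holds, or that $(P_\theta)$ is smooth of order $k$. Then there are a
realization $F$ and constants $C<\infty$, $\rho<1$ such that, for all $x,x'\in\X$ and
$n\ge0$,
\begin{align}
\PP\big(X_n^x(\theta)\ne X_n^{x'}(\theta)\text{ for some }\theta\in\Theta\big)
&\le C\rho^n\big(w(x)+w(x')\big),\label{eq:coal}\\
\E\,\sup_{\theta\in\Theta}w(X_n^x(\theta))&\le Cw(x).\label{eq:mom}
\end{align}
Moreover, \eqref{eq:ulln} holds for $X_n=X_n^x$, for every $x$ and every family
$(f_\theta)$ satisfying Assumption~\ref{a4}.
\end{theorem}

\begin{proof}
Take $F$ from Lemma~\ref{lem:F}. Choose a negative power of two $\ell_1\le\ell_0$ with
$\rho:=\alpha+C_1\ell_1<1$. Let $Q$ be a dyadic cube of side $\ell\le\ell_1$ and fix
$a\in Q$.

\emph{Step 1: a chain of finite sets.} By (F1), the recursion
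$S_{n+1}=F(Q;S_n,W_{n+1})$ defines a Markov chain on the standard Borel space of non-empty
finite subsets of $\X$. If $x\in S_0$, then $X_n^x(\theta)\in S_n$ for all $\theta\in Q$.

An element of $F(Q;S,W)$ that is not in $F(a;S,W)$ belongs to a set $F(Q;y,W)$, $y\in S$,
with at least two elements. Therefore
\[
w(F(Q;S,W))\le w(F(a;S,W))+\sum_{y\in S}\Psi(F(Q;y,W)).
\]
Lemma~\ref{lem:contr} and (F2) give
\begin{equation}\label{eq:setdrift}
\E\,w(F(Q;S,W))\le\rho\,w(S),\qquad S\notin\mathcal D .
\end{equation}
On $\mathcal D$ both $w(S)$ and the left hand side of \eqref{eq:setdrift} are bounded, and
(F3) provides a minorization. Hence Proposition~\ref{prop:mt} applies to $(S_n)$ with
$U(S)=w(S)$.

\emph{Step 2: coalescence.} Let $S_0=\{x,x'\}$, and let $\tau$ be the first time at which
$S_n$ is a singleton. By \eqref{eq:setdrift},
\[
\PP(\tau>n)\le\E\big[w(S_n)\one_{\{\tau>n\}}\big]\le\rho^nw(S_0).
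\]
From time $\tau$ on, $X_n^x(\theta)=X_n^{x'}(\theta)$ for all $\theta\in Q$. Summing over
the cubes of side $\ell_1$ proves \eqref{eq:coal}.

\emph{Step 3: branching is rare.} Now let $S_0=\{x\}$ and drop the superscript $x$. If
$\#S_n\ge2$ we use \eqref{eq:setdrift}. Otherwise $S_n=\{X_n(a)\}$ and we use (F2). This
yields
\[
\E\,\Psi(S_{n+1})\le\rho\,\E\,\Psi(S_n)+C_1\ell\,\E\,w(X_n(a)).
\]
We have $\Psi(S_0)=0$, and $\E\,w(X_n(a))\le w(x)+\beta K/(1-\gamma)$ by
Assumption~\ref{a1}. Thus
\begin{equation}\label{eq:rare}
\sup_n\E\,\Psi(S_n)\le C_2\,\ell\,w(x),
\end{equation}
with $C_2$ independent of $Q$ and $x$. Since
$\sup_{\theta\in Q}w(X_n(\theta))\le w(X_n(a))+\Psi(S_n)$, summing over the cubes of side
$\ell_1$ proves \eqref{eq:mom}.

\emph{Step 4: time averages.} Simultaneously for all $\theta\in Q$,
\begin{equation}\label{eq:path}
|f_\theta(X_n(\theta))-f_a(X_n(a))|\le L_f\Psi(S_n)+L_f\sqrt k\,\ell\,w(X_n(a)).
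\end{equation}
By Proposition~\ref{prop:mt}, the time averages of the right hand side converge a.s.\ to a
constant $d_Q$. Fatou's lemma and \eqref{eq:rare} give $d_Q\le C_3\ell\,w(x)$, with $C_3$
independent of $Q$. Averaging \eqref{eq:path} for a fixed $\theta\in Q$ shows that
$|h_\theta-h_a|\le d_Q$. Using \eqref{eq:path} once more, together with the ergodic
theorem at the single parameter $a$, we obtain
\[
\limsup_{N\to\infty}\ \sup_{\theta\in Q}\,
\Big|\frac1N\sum_{n=1}^Nf_\theta(X_n(\theta))-h_\theta\Big|\le2C_3\ell\,w(x)
\qquad\text{a.s.}
\]
Finitely many cubes of side $\ell$ cover $\Theta$. Letting $\ell\to0$ proves
\eqref{eq:ulln}.
\end{proof}

\section{A Family of Kernels in Dimension Two and Higher}\label{sec:ex}

Fix $k\ge2$. Our chain has a ground state $o$, from which it starts excursions through
stages $j=1,2,\dots$ A single trajectory passes stage $j$ with probability at most
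$2^{-j}$. Each stage is built so that, under any causal coupling, a sufficiently large set
of parameters is nevertheless very likely to contain some that pass. The stage first
forces the trajectories to carry many different long binary strings. It then shortens the
strings while keeping them different. Finally it uses each string as a timetable for coin
tosses. Tosses made at different times are uncorrelated under every causal coupling.

\subsection*{Constants}
No attempt is made to keep the constants small. Put
\[
p=2^{-64},\qquad q=(4/p^2)^{16}=2^{2080},\qquad s_j=q^{j/8}.
\]
Starting from $M_1=2^{s_1}$, define for $j\ge1$ and $1\le l\le s_j$
\begin{gather*}
N_{j,0}=M_j,\qquad N_{j,l}=N_{j,l-1}^{(k+4)j},\qquad
\pi_{j,l}=N_{j,l}^{-k+1/j}=N_{j,l-1}^{k+4}\,N_{j,l}^{-k},\\
B_j=\sum_{l=1}^{s_j}N_{j,l}^k,\qquad M_{j+1}=2^{3B_j}.
\end{gather*}
Within stage $j$, a \emph{cube of level $l$} is a dyadic cube in $\Theta$ of side
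$1/N_{j,l}$. Thus $B_j$ is the number of cubes of levels $1,\dots,s_j$. Define string
lengths, all divisible by $8$, by
\[
b_{j,0}=j\log_2q,\qquad b_{j,i+1}=\tfrac12\,b_{j,i}\,2^{b_{j,i}/8},
\]
and let $H_j$ be the least $i$ with $b_{j,i}\ge B_j$. Finally, fix a $C^\infty$ function
$\phi:\mathbb R^k\to[0,1]$ that equals $1$ on $[0,1]^k$ and has compact support in
$(-1,2)^k$. For $Q=a+[0,\ell)^k$ put $\phi_Q(\theta)=\phi((\theta-a)/\ell)$. At each
$\theta$, at most $3^k$ cubes of a given level have $\theta$ in the support of $\phi_Q$.

\subsection*{Dynamics}
From $o$ the chain moves to a state $e_1$ with a small probability $\varepsilon>0$, and
otherwise stays at $o$. Stage $j$ starts at a state $e_j$ and has four phases.

\begin{enumerate}
\item \emph{Marking} (one step). Each cube $Q$ of level $l$, $1\le l\le s_j$, is marked
independently with probability $\pi_{j,l}(1-\phi_Q(\theta))$. In particular, a cube
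containing $\theta$ is never marked. The marks form a string of $B_j$ bits, which is
padded with zeros to length $b_{j,H_j}$.

\item \emph{Fingerprinting} ($H_j$ steps, for $i=H_j-1,\dots,0$). The current string has
$b_{j,i+1}$ bits. It is read as the list of the $2^{b_{j,i}/8}$ coefficients of a
polynomial $y$ over the field with $2^{b_{j,i}/2}$ elements. A uniform element $\zeta$ of
the field is drawn, and the string is replaced by $(\zeta,y(\zeta))$, which has $b_{j,i}$
bits.

\item \emph{Lottery} ($j$ blocks of $q$ steps each). The string, now of $j\log_2q$ bits,
is read as a word $z\in\{1,\dots,q\}^j$. At step $z_i$ of block $i$ a coin is tossed,
which wins with probability $p$. At the other steps only the clock advances.

\item \emph{Test} (one step). The chain moves to $e_{j+1}$ if it has at least $j/32$ wins
in this stage, and to $o$ otherwise.
\end{enumerate}

A state records the stage number, the number of steps taken in the stage, the current
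string and the number of wins in the stage. The states that can occur form a countable set
$\X$. Only the marking phase depends on $\theta$. Stage $j$ lasts $T_j=H_j+qj+2$ steps. It
is passed with a probability $r_j$ that depends neither on $\theta$ nor on the string.

The marked cubes form a discrete random cut-out in the sense of \cite{Man}. The second
phase is the classical polynomial fingerprint, which underlies explicit constructions
\cite{VW} of the identification codes of Ahlswede and Dueck \cite{AD}.

\begin{lemma}\label{lem:size}
For all $j\ge1$ we have $M_j\ge2^{s_j}$, $p^j\le r_j\le2^{-j}$ and $T_j\le c_0j$, where
$c_0$ depends only on $k$.
\end{lemma}

The numbers $B_j$ grow like a tower of exponentials. The linear bound on $T_j$ holds
because each fingerprinting step removes one exponential. It ensures that excursions from
$o$ have exponential tails.

\begin{lemma}\label{lem:ass}
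For sufficiently small $\varepsilon$ the family just defined satisfies
Assumptions~\ref{a1} and \ref{a2} with $\mathcal C=\{o\}$, and it is smooth of every order
$\sigma\in[1,k)$. The law of the return time to $o$ has exponential tails and does not
depend on $\theta$. The number $h:=\mu_\theta^*(\{o\})$ does not depend on $\theta$
either, and $h>1/2$.
\end{lemma}

We fix such an $\varepsilon$ from now on.

\section{Exceptional Parameters Cannot Be Avoided}\label{sec:exc}

Consider any causal coupling of the family of Section~\ref{sec:ex}. A random subset of
$\Theta$ is \emph{known at time $n$} if, as a subset of $\Theta\times\Omega$, it belongs to
$\mathcal B(\Theta)\otimes\F_n$. In this section $C$ denotes constants depending only on
$k$. There is one lemma for each of the first three phases.

\begin{lemma}\label{lem:mark}
Let $G$ be known at time $n$, and let $X_n(\theta)=e_j$ for $\theta\in G$. There are an
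event $E\in\F_{n+1}$ and sets $G^1,\dots,G^{s_j}\subset G$, known at time $n+1$, such that
\[
\PP\big(\{|G|\ge1/M_j\}\setminus E\big)\le C2^{-j}
\]
and the following holds on $E$. Each $G^l$ has measure at least $2^{-2B_j}$, the map
$\theta\mapsto X_{n+1}(\theta)$ is constant on each $G^l$, and these $s_j$ constant values
are different.
\end{lemma}

The reason is that a string cannot be used by the parameters inside a cube that it marks.
Those parameters need a second string, which marks a smaller cube inside the first, and so
on.

\begin{lemma}\label{lem:finger}
Fix $\theta_1,\dots,\theta_{s_j}$. Consider the event that at time $n$ the corresponding
chains all begin the fingerprinting phase of stage $j$, with different strings. On this
event, the conditional probability given $\F_n$ that two of them end the phase with the
same string is at most $C2^{-j}$.
\end{lemma}

\begin{lemma}\label{lem:lottery}
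Fix $\theta_1,\dots,\theta_{s_j}$. Consider the event that at time $n$ the corresponding
chains all begin the lottery of stage $j$, with different words. On this event, the
conditional probability given $\F_n$ that none of them passes the test is at most
$2^{-j}$.
\end{lemma}

No independence between the chains is assumed in these two lemmas. Their proofs use only
\eqref{eq:causal}.

\begin{theorem}\label{thm:neg}
Let $k\ge2$. There is a family $(P_\theta)$ on a countable state space that satisfies
Assumptions~\ref{a1}, \ref{a2} and \ref{a3}, is smooth of every order $\sigma\in[1,k)$,
and has the following property. Under every causal coupling, and in particular under every
realization, almost surely the set
\[
\mathcal E=\{\theta:\ (X_n(\theta))_{n\ge0}\text{ visits each state only finitely often}\}
\]
is dense in $\Theta$. Moreover, there is a state $o$ with $\mu_\theta^*(\{o\})=h>1/2$ for
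all $\theta$, such that under every causal coupling
\begin{equation}\label{eq:essinf}
\lim_{N\to\infty}\ \operatorname*{ess\,inf}_{\theta\in\Theta}\
\frac1N\sum_{n=1}^N\one_{\{X_n(\theta)=o\}}=0\qquad\text{a.s.}
\end{equation}
\end{theorem}

The essential infimum refers to Lebesgue measure. Thus \eqref{eq:ulln} fails for
$f=\one_{\{o\}}$ even if a null set of parameters is disregarded.

\begin{proof}
We use the family of Section~\ref{sec:ex}. Its stated regularity follows from
Lemma~\ref{lem:ass}.

\emph{Step 1: passing one stage.} Let $G$, $E$ and $G^1,\dots,G^s$, with $s=s_j$, be as in
Lemma~\ref{lem:mark}. Put
\[
G^*=\{\theta\in G:\ X_{n+T_j}(\theta)=e_{j+1}\}.
\]
For fixed $\theta_1,\dots,\theta_s$ let $\xi=\prod_l\one_{G^l}(\theta_l)/|G^l|$ on $E$, and
$\xi=0$ off $E$. This variable is $\F_{n+1}$-measurable. It vanishes unless the $s$ chains
begin the fingerprinting phase at time $n+1$ with different strings. By
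Lemmas~\ref{lem:finger} and \ref{lem:lottery},
\[
\E\Big[\xi\prod_{l=1}^s\one_{\{\theta_l\notin G^*\}}\Big]\le C2^{-j}\,\E\,\xi .
\]
Integrating over $(\theta_1,\dots,\theta_s)\in\Theta^s$ gives
\[
\E\Big[\one_E\prod_{l=1}^s\Big(1-\frac{|G^l\cap G^*|}{|G^l|}\Big)\Big]\le C2^{-j}.
\]
On $E$ the sets $G^l$ are disjoint, so the product is at least $1-2^{2B_j}|G^*|$. This
exceeds $1/2$ when $|G^*|<2^{-2B_j-1}$. Taking Lemma~\ref{lem:mark} into account, we get
\begin{equation}\label{eq:onestage}
\PP\big(|G|\ge1/M_j,\ |G^*|<2^{-2B_j-1}\big)\le C2^{-j}.
\end{equation}

\emph{Step 2: passing to a compact set.} For any $t$, every set in
$\mathcal B(\Theta)\otimes\F_t$ can be approximated from inside, in product measure, by
sets of the same $\sigma$-field whose sections in $\Theta$ are compact. Indeed, sets with
compact sections are closed under finite unions and countable intersections. Hence the
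sets that can be so approximated, together with their complements, form a $\sigma$-field.
This $\sigma$-field contains the rectangles, by the regularity of Lebesgue measure.

We may therefore choose a random compact set $G'\subset G^*$, known at time $n+T_j$, with
$\E\,|G^*\setminus G'|\le2^{-j}\,2^{-2B_j-2}$. Since $2^{-2B_j-2}\ge1/M_{j+1}$, Markov's
inequality and \eqref{eq:onestage} yield
\begin{equation}\label{eq:iterate}
\PP\big(|G|\ge1/M_j,\ |G'|<1/M_{j+1}\big)\le C2^{-j}.
\end{equation}

\emph{Step 3: reaching a late stage.} Fix a dyadic cube $D$ and a stage number $j$, and
let $\Gamma_n=\{\theta\in D:X_n(\theta)=e_j\}$. For every $\theta$, the frequency of visits
to $e_j$ converges a.s.\ to
\[
\mu_\theta^*(\{e_j\})=h\,\varepsilon\,r_1\cdots r_{j-1}\ge h\,\varepsilon\,p^{j^2}.
\]
By Fubini's theorem and bounded convergence, the time averages of $|\Gamma_n|$ converge
a.s.\ to a limit that is at least $h\varepsilon p^{j^2}|D|$. For all large $j$ this
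exceeds $1/M_j$, because $M_j\ge2^{s_j}$. For such $j$ the stopping time
$\nu=\min\{n:|\Gamma_n|\ge1/M_j\}$ is a.s.\ finite.

\emph{Step 4: iteration.} Condition on an event $\{\nu=n\}$ of positive probability. It
belongs to $\F_n$, so \eqref{eq:causal} remains valid from time $n$ on. Start from
$G_j=\Gamma_n$ and apply Steps 1 and 2 repeatedly. We obtain compact sets
$G_{j+1}\supset G_{j+2}\supset\cdots$ in $D$ such that every $\theta\in G_i$ passes stages
$j,\dots,i-1$ in succession, starting at time $n$. By \eqref{eq:iterate}, with conditional
probability at least $1-2C2^{-j}$ all these sets have positive measure.

On this event their intersection is non-empty, by compactness. A parameter in the
intersection passes every stage from $j$ on, so it belongs to $\mathcal E\cap D$.
Furthermore, for every $N$ and all large $i$, no parameter in $G_i$ visits $o$ between
times $\nu$ and $N$. The essential infimum in \eqref{eq:essinf} is then at most $\nu/N$.

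Summing over $n$ and letting $j\to\infty$, we conclude that a.s.\ $\mathcal E$ meets $D$
and \eqref{eq:essinf} holds. There are countably many dyadic cubes, so $\mathcal E$ is
a.s.\ dense.
\end{proof}

\begin{remark}
Causality is essential in Theorem~\ref{thm:neg}. Start all chains at $o$, let them leave
$o$ together, and in each lottery block use one coin for all parameters. Every chain then
has the correct law, and all of them visit $o$ at exactly the same times. This coupling
violates \eqref{eq:causal}, since a chain that tosses early in a block reveals the outcome
for those that toss later.
\end{remark}

\section{Design by Simulation}\label{sec:design}

Suppose that $h_\theta$ is a cost to be minimized using one simulated noise sequence. Let
$\hat h_N(\theta)=N^{-1}\sum_{n=1}^Nf_\theta(X_n^x(\theta))$. Call $(\hat\theta_N)$ a
sequence of \emph{empirical minimizers} if
$\hat h_N(\hat\theta_N)-\inf_\theta\hat h_N(\theta)\to0$.

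\begin{corollary}
Under the conditions of Theorem~\ref{thm:pos}, with the realization given there and any
$(f_\theta)$ satisfying Assumption~\ref{a4}, almost surely every sequence of empirical
minimizers satisfies $h_{\hat\theta_N}\to\inf_\theta h_\theta$.

For the family of Theorem~\ref{thm:neg} there is a bounded family $(f_\theta)$ satisfying
Assumption~\ref{a4} such that, under every realization, almost surely every sequence of
empirical minimizers satisfies
$h_{\hat\theta_N}\to\sup_\theta h_\theta>\inf_\theta h_\theta$.
\end{corollary}

\begin{proof}
The first claim is immediate from \eqref{eq:ulln}. For the second, let $t(\theta)$ be the
first coordinate of $\theta$, and take $f_\theta=t(\theta)(\one_{\{o\}}-1/2)$. Then
$h_\theta=t(\theta)(h-1/2)$ with $h>1/2$. We have $\hat h_N(\theta)\ge-t(\theta)/2$ for
all $\theta$, and $\hat h_N(\theta)\to-t(\theta)/2$ for $\theta\in\mathcal E$. Since
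$\mathcal E$ is dense, $\inf_\theta\hat h_N(\theta)\to-1/2$. This forces
$t(\hat\theta_N)\to1$.
\end{proof}

\section{Discussion}

The conditions of \cite{CCGGR} make stationary means and solutions of the Poisson equation
Lipschitz continuous in every dimension. We have shown that they guarantee a recursion
with a uniform law of large numbers only in dimension one. In dimension $k$, smoothness of
order $k$ in the sense of Definition~\ref{def:smooth} guarantees it, and no lower order
does. The exceptional parameters of Theorem~\ref{thm:neg} are selected with knowledge of
the entire noise sequence. They do not conflict with convergence theorems for recursive
algorithms, in which the parameter is chosen before the next noise variable is drawn.

Two questions are left open. For $k\ge2$ the proof of Theorem~\ref{thm:pos} uses
smoothness in the ordinary as well as the weighted norm, and we have not determined
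whether order $k$ in the weighted norm alone is sufficient. We have also not treated the
relaxed conditions of \cite{CCGGR}, where drift and minorization are imposed on a power of
the kernel. Theorem~\ref{thm:neg} applies to that larger class as it stands, but the
one-step merging property (F3) used for Theorem~\ref{thm:pos} need not be available there.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
We have $Z(g)=Z(g')$ if the first point under $g\vee g'$ lies under $g\wedge g'$. This
fails with probability $m(|g-g'|)/m(g\vee g')\le m(|g-g'|)$.

For the second claim let $T$ and $Y$ be the coordinates $t_i$ and $y_i$ of the first point
under $\underline g$. They are independent of each other and of the points not under
$\underline g$. Moreover $\E\,T=1/m(\underline g)\le2$ and
$\E\,w(Y)\le2m(\underline g\,w)$. Let $I$ index the points with $t_i<T$ that lie under
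$\overline g$ but not under $\underline g$. Every $Z(g)$, $g\in\mathcal G$, equals $Y$ or
some $y_i$ with $i\in I$. Hence
\[
\Psi\big(\{Z(g):g\in\mathcal G\}\big)\le\sum_{i\in I}\big(w(y_i)+w(Y)\big).
\]
Given $(T,Y)$, the right hand side has mean
$T\,m((\overline g-\underline g)w)+T\,w(Y)\,m(\overline g-\underline g)$. Taking
expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Let $\mu,\mu'$ have densities $g,g'$ and put $\eta=\mu-\mu'$. Since
$\PP(J(g)=j)=\mu(\Lambda_j)$ and $U$ is independent of the Poisson process, $Z_w(g)$ has
law $\mu$. If $J(g)\vee J(g')=j$, then $\Psi(\{Z_w(g),Z_w(g')\})\le2^{j+2}$.

Suppose first that $J(g)\ne J(g')$ and that the larger is $j$. Then $U$ lies between
$\mu(w\ge2^j)$ and $\mu'(w\ge2^j)$. These cases contribute at most
$\sum_j2^{j+2}|\eta|(w\ge2^j)\le8\|\eta\|_w$ to the expectation.

The event $J(g)=J(g')=j$ has probability at most $\mu(\Lambda_j)\wedge\mu'(\Lambda_j)$.
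When this number is positive, we have
\[
\mu(\Lambda_j)\,\big\|\mu(\cdot\mid\Lambda_j)-\mu'(\cdot\mid\Lambda_j)\big\|_1
\le|\eta|(\Lambda_j)+|\eta(\Lambda_j)|\le2|\eta|(\Lambda_j).
\]
By the first part of Lemma~\ref{lem:poisson}, these cases contribute at most
$\sum_j2^{j+3}|\eta|(\Lambda_j)\le8\|\eta\|_w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Let $\tilde P_\theta(x,\cdot)=(P_\theta(x,\cdot)-\bar\alpha\bar\mu)/(1-\bar\alpha)$ for
$x\in\mathcal C$, and $\tilde P_\theta(x,\cdot)=P_\theta(x,\cdot)$ otherwise. These kernels
have the same regularity in $\theta$ as $P_\theta$, with constant
$L'=L/(1-\bar\alpha)$. Also $\tilde P_\theta^*w\le C'w$ with
$C'=(1+\beta K)/(1-\bar\alpha)$.

Let $\Theta_0=\{\vartheta_1,\vartheta_2,\dots\}$ be the set of points of $\Theta$ with
dyadic rational coordinates, and put
$m_x=\sum_{i\ge1}2^{-i}\tilde P_{\vartheta_i}(x,\cdot)$. Since $\X$ is standard Borel, the
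measures $\tilde P_\theta(x,\cdot)$, $\theta\in\Theta_0$, have finite densities $g_\theta$
with respect to $m_x$ that are jointly measurable in $(x,y)$. Also, $m_x$ is the image of
Lebesgue measure on $[0,1]$ under a map that is jointly measurable with $x$. Thus one
Poisson process on $[0,1]\times\mathbb R_+^2$ and one uniform variable $U$ supply the
samplers $Z$ and $Z_w$ for all $x$, measurably. For $\theta\in\Theta_0$ let
$Y(\theta)=Z_w(g_\theta)$ in the first case of the lemma and $Y(\theta)=Z(g_\theta)$ in
the second. We claim that, for dyadic cubes of sufficiently small side $\ell$,
\begin{equation}\label{eq:Y}
\E\,\Psi(Y(Q\cap\Theta_0))\le C_1\ell\,w(x).
\end{equation}

\emph{First case: $k=1$.} For points $t_0<\dots<t_N$ of $Q\cap\Theta_0$,
\[
\Psi(\{Y(t_0),\dots,Y(t_N)\})\le\sum_{i=1}^N\Psi(\{Y(t_{i-1}),Y(t_i)\}),
\]
since in a non-constant sequence each value occurs somewhere next to a different one. By
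Lemma~\ref{lem:weighted} the expectation is at most $16L'\ell\,w(x)$. Monotone convergence
gives \eqref{eq:Y}.

\emph{Second case: smoothness of order $k$.} Write $Q=a+[0,\ell)^k$ and consider the
dyadic grid of mesh $\delta<\ell$ in $Q$. For a non-empty $I\subset\{1,\dots,k\}$ let
$\Delta_I$ be the product of the forward differences of step $\delta$ in the coordinates
in $I$. Telescoping in each coordinate gives, for a grid point $\theta$,
\[
g_\theta-g_a=\sum_{I\ne\emptyset}\ \sum_t\Delta_Ig_t .
\]
Here $t$ runs over the grid points with $a_i\le t_i<\theta_i$ for $i\in I$ and $t_i=a_i$
for $i\notin I$. As $\theta$ ranges over the grid, at most $(\ell/\delta)^{\#I}$ points
$t$ occur for a given $I$. For $v=1$ and for $v=w$, smoothness gives
$m_x(|\Delta_Ig_t|\,v)\le L'\delta^{\#I}v(x)$. Therefore
\[
m_x\big(v\max_\theta|g_\theta-g_a|\big)\le L'v(x)\sum_{I\ne\emptyset}\ell^{\#I}
\le2^kL'\ell\,v(x).
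\]
Letting $\delta\to0$, the envelopes of $\{g_\theta:\theta\in Q\cap\Theta_0\}$ satisfy
\[
m_x\big((\overline g-\underline g)v\big)\le2^{k+1}L'\ell\,v(x),\qquad v\in\{1,w\}.
\]
For small $\ell$, uniformly in $x$, the case $v=1$ gives $m_x(\underline g)\ge1/2$. Since
$m_x(\underline g\,w)\le C'w(x)$, Lemma~\ref{lem:poisson} yields \eqref{eq:Y}.

\emph{Extension to all parameters.} By \eqref{eq:Y}, the set $Y(\Theta_0)$ is a.s.\ finite.
Identify $\X$ with a Borel subset of $[0,1]$. Let $\theta^{(i)}$ be the lower corner of the
dyadic cube of side $2^{-i}$ containing $\theta$. If $Y$ is defined on all of $\Theta_0$
and has finite range, set $\tilde F(\theta;x)=\liminf_iY(\theta^{(i)})$. This is a value
that the sequence takes infinitely often, so $\tilde F(Q;x)=Y(Q\cap\Theta_0)$ for every
dyadic cube $Q$. On the remaining null event set $\tilde F(\theta;x)=x$.

The map $\tilde F$ is jointly measurable. By \eqref{eq:Y},
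$\PP(\tilde F(\theta;x)\ne Y(\theta^{(i)}))\to0$. As
$\tilde P_{\theta^{(i)}}(x,\cdot)\to\tilde P_\theta(x,\cdot)$ in total variation,
$\tilde F(\theta;x)$ has law $\tilde P_\theta(x,\cdot)$.

Finally, include in $W$ an independent coin with success probability $\bar\alpha$ and an
independent variable $\bar Y$ with law $\bar\mu$. Put $F(\theta;x,W)=\bar Y$ if
$x\in\mathcal C$ and the coin succeeds, and $F(\theta;x,W)=\tilde F(\theta;x)$ otherwise.
This is a realization of $(P_\theta)$ satisfying (F1)--(F3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Put $d=(\#(S\cap\mathcal C)-1)^+$ and $V(S)=\sum_{y\in S}V(y)$. Since
$S\notin\mathcal D$,
\begin{equation}\label{eq:count}
\#S\le2\,\#(S\setminus\mathcal C)+2d\le\frac2R\,V(S)+2d .
\end{equation}
On the event in (F3) the points of $S\cap\mathcal C$ have a common image, which is counted
only once. Using $w\ge1$ and Assumption~\ref{a1}, we obtain
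\begin{align*}
w(S)-\E\,w(F(\theta;S,W))
&\ge\beta(1-\gamma)V(S)-\beta K\,\#S+\bar\alpha d\\
&\ge\beta\Big(1-\gamma-\frac{2K}R\Big)V(S)+\frac{\bar\alpha}2\,d .
\end{align*}
The second line uses \eqref{eq:count} and $\beta K\le\bar\alpha/4$. Both coefficients are
positive, by Assumption~\ref{a2}. On the other hand, \eqref{eq:count} gives
$w(S)\le(\beta+2/R)V(S)+2d$. The expected decrease is therefore at least a fixed positive
multiple of $w(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
If $M_j\ge2^{s_j}$, then $B_j\ge M_j\ge s_j^2\ge s_{j+1}$, and so
$M_{j+1}\ge2^{s_{j+1}}$. This proves the first claim by induction.

The test is passed if all $j$ tosses win, so $r_j\ge p^j$. A union bound over sets of
$\lceil j/32\rceil$ tosses gives $r_j\le2^jp^{j/32}=2^{-j}$.

Next, $B_j\le2N_{j,s_j}^k$, and hence
\[
\log_2\log_2B_j\le\log_2(2k)+s_j\log_2((k+4)j)+\log_2\log_2M_j .
\]
Since $j\le s_j\le\log_2M_j$, the right hand side is at most $M_j$ for large $j$. For such
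$j$, the number $M_{j+1}=2^{3B_j}$ is at most the result of applying $u\mapsto2^u$ four
times to $M_j$. Thus $B_j$ is bounded by a tower of twos of height $4j+O(1)$. On the other
hand, $u_i=b_{j,i}/8$ satisfies $u_{i+1}=u_i2^{u_i}/2\ge2^{u_i}$, so $b_{j,i}$ is at least
a tower of twos of height $i$. It follows that $H_j\le4j+O(1)$, and so $T_j\le c_0j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ass}]
\emph{Stability.} Let $\tau$ be the hitting time of $o$. From any state $x\ne o$ its law
depends neither on $\theta$ nor on $\varepsilon$. Put $\lambda=2^{1/(2c_0)}$. By
Lemma~\ref{lem:size}, summing over the last stage $i$ that is entered,
\[
\E_{e_j}\lambda^\tau\le\sum_{i\ge j}2^{-\sum_{u=j}^{i-1}u}\;2^{\frac12\sum_{u=j}^iu}
<\infty .
\]
Hence $V(x):=\E_x\lambda^\tau$ is finite for every $x\ne o$, and it exceeds $1$. Set
$V(o)=0$. Conditioning on the first step gives $P_\theta^*V(x)\le V(x)/\lambda$ for
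$x\ne o$, while $P_\theta^*V(o)=\varepsilon V(e_1)$. So Assumption~\ref{a1} holds with
$\gamma=1/\lambda$ and $K=\varepsilon V(e_1)$.

Choose $\varepsilon\le1/2$ so small that $2K/(1-\gamma)<1$. Then Assumption~\ref{a2} holds
with $R=1$, $\mathcal C=\{o\}$, $\bar\mu=\delta_o$ and $\bar\alpha=1/2$. The return time to
$o$ has an exponential moment and a law independent of $\theta$. Hence $h$, the reciprocal
of its mean, is independent of $\theta$. Moreover
$1-h\le\mu_\theta^*(V)\le K/(1-\gamma)<1/2$.

\emph{Smoothness.} Only the measures $P_\theta(e_j,\cdot)$ depend on $\theta$. At every
successor of $e_j$ the function $V$ equals $V(e_j)/\lambda$. It therefore suffices to treat
$v=1$, with bounds uniform in $j$, and we may assume $k-1<\sigma<k$.

For a map $\nu$ from $\Theta$ to probability measures on a finite set, let $[\nu]$ be the
sum of the suprema of the norms of its partial derivatives of orders $1,\dots,k-1$ and of
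the $(\sigma-k+1)$-H\"older constants of those of order $k-1$. Below, $c$ and $c'$ depend
only on $k$, $\sigma$ and $\phi$. Probability measures have norm one, so the Leibniz rule
gives $[\nu\otimes\nu']\le[\nu]+[\nu']+c[\nu][\nu']$, that is,
\begin{equation}\label{eq:leib}
1+c[\nu\otimes\nu']\le(1+c[\nu])(1+c[\nu']).
\end{equation}

Let $\nu^l_\theta$ be the law of the marks of level $l$ in stage $j$. It is a product of
Bernoulli laws, of which at most $3^k$ have a non-zero derivative at any given $\theta$.
Its derivatives of order $r$, $1\le r\le k$, therefore have norm
$O(\pi_{j,l}N_{j,l}^r)$. The increment of a derivative of order $k-1$ is consequently
$O(\pi_{j,l}N_{j,l}^{k-1}\min\{1,N_{j,l}|\theta-\theta'|\})$. It follows that
\[
[\nu^l]\le c'\pi_{j,l}N_{j,l}^\sigma=c'N_{j,l}^{\sigma-k+1/j}.
\]
The $N_{j,l}$ are distinct powers of two. So for $j\ge2/(k-\sigma)$ we have
$\sum_l[\nu^l]\le c'\sum_{i\ge0}2^{-i(k-\sigma)/2}$. For each of the finitely many other
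$j$ the sum is finite. By \eqref{eq:leib}, $[\bigotimes_l\nu^l]$ is bounded uniformly in
$j$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
Drop the index $j$. For $\theta\in G$ let $Y(\theta)$ be the string of marks recorded in
$X_{n+1}(\theta)$. Call a cube $Q$ of level $l$, $0\le l\le s$, \emph{heavy} if
$|G\cap Q|\ge2^{-l}M^{-1}|Q|$. Whether a cube is heavy is determined by $\F_n$.

Let $1\le l\le s$ and let $Q$ be a heavy cube of level $l-1$. Its subcubes of level $l$
that are not heavy contribute at most $2^{-l}M^{-1}|Q|$ to $|G\cap Q|$. Hence the heavy
ones make up a fraction at least $2^{-l}M^{-1}\ge M^{-2}$ of all its subcubes of level
$l$. Their number is thus at least
\[
M^{-2}(N_l/N_{l-1})^k\ge N_l^kN_{l-1}^{-k-2}=N_{l-1}^2/\pi_l .
\]
Let $\mathrm{Bad}(Q)$ be the set of $\theta\in G\cap Q$ for which $Y(\theta)$ marks none
of these heavy subcubes. For fixed $\theta$, given $\F_n$ and on $\{\theta\in G\}$, the
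marks are independent, and all but at most $3^k$ cubes of level $l$ are marked with
probability $\pi_l$. So the conditional probability of $\theta\in\mathrm{Bad}(Q)$ is at
most $\exp(3^k-N_{l-1}^2)$. By Fubini's theorem and Markov's inequality,
\[
\PP\big(Q\text{ is heavy and }|\mathrm{Bad}(Q)|>\tfrac12|G\cap Q|\big)
\le2\exp(3^k-N_{l-1}^2).
\]
The sum of these bounds over all cubes of levels $0,\dots,s-1$ is at most
\[
\sum_{N\ge M}2N^k\exp(3^k-N^2)\le C/M\le C2^{-j}.
\]

Let $E$ be the event that $|G|\ge1/M$, that none of the events just estimated occurs, and
that for almost every $\theta\in G$ the string $Y(\theta)$ marks no cube containing
$\theta$. The last requirement holds a.s., by Fubini's theorem. So $E\in\F_{n+1}$ satisfies
the stated probability bound.

On $E$ we construct heavy cubes $Q_0\supset Q_1\supset\dots\supset Q_s$, with $Q_l$ of
level $l$. A heavy $Q_0$ exists because $|G|\ge1/M$. Given $Q_{l-1}$, let $y_l$ be a string
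taken by $Y$ on a subset of largest measure of
$(G\cap Q_{l-1})\setminus\mathrm{Bad}(Q_{l-1})$, and let $G^l$ be that subset. Let $Q_l$ be
a heavy subcube of $Q_{l-1}$ marked by $y_l$. All choices are made from finite sets, and
we break ties by a fixed order, so the sets $G^l$ are known at time $n+1$. Off $E$ we take
them empty.

There are at most $2^B$ strings, and $|G\cap Q_{l-1}|\ge M^{-2}N_{l-1}^{-k}\ge B^{-2}$.
Hence $|G^l|\ge2^{-B}/(2B^2)\ge2^{-2B}$. Finally, let $l<l'$. Then $G^{l'}$ is a subset of
$Q_l$ of positive measure, so $y_{l'}$ does not mark $Q_l$. Since $y_l$ does mark $Q_l$,
the two strings differ.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finger}]
Suppose that before a fingerprinting step two chains hold different polynomials $y$ and
$y'$, and let $b=b_{j,i}$ be the length of the output. If the outputs $(\zeta,y(\zeta))$
and $(\zeta',y'(\zeta'))$ coincide, then $\zeta$ is a root of $y-y'$. This polynomial has
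fewer than $2^{b/8}$ roots. By \eqref{eq:causal}, $\zeta$ is conditionally uniform on a
field with $2^{b/2}$ elements. So, whatever the joint law of $\zeta$ and $\zeta'$, the
conditional probability of coincidence is at most
$2^{-3b/8}\le2^{-3b_{j,0}/8}=s_j^{-3}$. A union bound over all pairs and all steps gives
$H_j/s_j$, which is at most $C2^{-j}$ by Lemma~\ref{lem:size}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Put $\kappa=p^2/4=q^{-1/16}$. We define decreasing sets of chains
$I_0\supset I_1\supset\dots\supset I_j$, where $I_0$ contains all $s_j$ chains and $I_i$ is
determined at the end of block $i$. At the start of block $i$, let $\varrho(z)$ be the
fraction of chains in $I_{i-1}$ whose $i$-th letter is $z$.
\begin{itemize}
\item If $\varrho(z)\ge\kappa$ for some $z$, call the block \emph{concentrated}. Take the
least such $z$, and let $I_i$ consist of the chains in $I_{i-1}$ with this letter.
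\item Otherwise call the block \emph{spread}. If at least a fraction $p/2$ of the chains
in $I_{i-1}$ win their toss in this block, let $I_i$ be the set of these winners. If not,
say that the block \emph{fails}, and put $I_i=I_{i-1}$.
\end{itemize}
In all cases $\#I_i\ge\kappa\,\#I_{i-1}$, so $\#I_j\ge\kappa^js_j=q^{j/16}$. The chains in
$I_j$ have different words, and these words agree at every concentrated block. Hence there
are at least $j/16$ spread blocks.

Consider a spread block, and condition on the past at its start. For $\varrho(z)>0$, let
$\chi_z\in[0,1]$ be the fraction of winners among the chains in $I_{i-1}$ with letter $z$.
This variable is determined at step $z$ of the block. By \eqref{eq:causal}, its conditional
mean given everything before that step is $p$. The variables $\chi_z-p$ are therefore
orthogonal, with variances at most $p$. The fraction of winners in $I_{i-1}$ is
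$\sum_z\varrho(z)\chi_z$. It has mean $p$ and variance at most
$p\sum_z\varrho(z)^2\le p\kappa$. By Chebyshev's inequality, the block fails with
conditional probability at most $4\kappa/p=p$.

By successive conditioning and a union bound over sets of $\lceil j/32\rceil$ blocks, the
conditional probability that at least $j/32$ blocks fail is at most
$2^jp^{j/32}=2^{-j}$. Outside this event, more than $j/32$ blocks are spread and do not
fail. Every chain in the non-empty set $I_j$ wins in each of these blocks, and so it
passes the test.
\end{proof}

\end{document}
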